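\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Early}{\mathcal{E}}
\newcommand{\wR}{\widetilde{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{The length of the path followed by Weiszfeld-like algorithms for the Weber location problem, with and without constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Weber problem asks for the minimizer of a weighted sum of Euclidean distances to $m$ given points. When the solution must lie in a closed and convex set, Torres proposed to combine the Weiszfeld iteration with a projection, and to stop at the first step shorter than a tolerance $\varepsilon$.

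We ask how long the path followed by the iterates can be, compared with the distance $D$ from the starting point to the solution. Without constraints its length is at most $78D$, whatever the dimension, the points and the weights. With constraints no absolute bound exists. If $\rho$ is the total weight divided by the smallest weight, the worst ratio between the length and $D$ is $\sqrt{m\tanh(\ln\rho/(2m))}$, up to an additive absolute constant. This gives $\sqrt{m}+O(1)$ for arbitrary weights and $\sqrt{(\ln m)/2}+O(1)$ for equal weights.

As a consequence, if $D/\varepsilon\le\kappa$ with $\kappa>1$, the largest possible number of iterations is of order $\kappa$ without constraints, and is $\min\{m,\kappa^2\}+O(\kappa)$ with constraints.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider $m\ge3$ distinct and non-collinear points $a^1,\ldots,a^m$ of $\R^n$ (the vertices), with positive weights $w_1,\ldots,w_m$. The associated Weber function
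\begin{equation*}
f(x)=\sum_{j=1}^m w_j\|x-a^j\|
\end{equation*}
is strictly convex and coercive. Hence it has exactly one minimizer $x^u$ in $\R^n$, and exactly one minimizer $x^*$ in a given nonempty, closed and convex set $\Omega$.

The standard method for computing $x^u$ goes back to Weiszfeld \cite{weiszfeld}. Its global convergence was analyzed by Kuhn \cite{kuhn}, and its local convergence by Katz \cite{katz}. In \cite{vardizhang} Vardi and Zhang showed how to continue the iteration from a vertex. In \cite{becksabach} Beck and Sabach treated it as a gradient method and obtained a sublinear rate, with a constant that depends on the data.

For the constrained problem, Pilotta and Torres \cite{pilottatorres} added a projection onto a box. In \cite{torres} Torres extended this method to every closed and convex set, with a special rule at the vertices, and proved that it is a descent method. In \cite{nguyen} Nguyen proved that the projected iteration converges to $x^*$, also in Hilbert spaces, provided that no iterate is a vertex.

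The algorithm of \cite{torres} stops when a step is shorter than a tolerance. Its running time is therefore governed by the distance that the iterates can travel. This suggests the following question: how large can the length
\begin{equation*}
\Len=\sum_{l\ge1}\|x^{(l)}-x^{(l-1)}\|
\qquad\text{be in comparison with}\qquad
D=\|x^{(0)}-x^*\|,
\end{equation*}
and does the constraint make any difference? As far as we know, this has not been studied, even for the original Weiszfeld algorithm.

The closest earlier results concern general descent methods. Manselli and Pucci \cite{mansellipucci} bounded the length of steepest descent curves in $\R^n$ by a constant $C_n$ times their diameter. In \cite{dddl} Daniilidis et al.\ obtained such a bound for all self-contracted curves and sequences, and in \cite{bohm} B\"ohm and Daniilidis showed that proximal gradient iterates are self-contracted. Their argument, applied to an inequality of \cite{becksabach,nguyen}, gives $\Len\le C_nD$ for Weiszfeld sequences that avoid the vertices. However, the constants provided by this theory grow at least exponentially with $n$. In \cite{gupta} Gupta et al.\ proved bounds that are independent of $n$, including one for the projected gradient method, assuming a Lipschitz gradient and a condition number or a linear rate of convergence. The Weber function offers no uniform control of these quantities. They also showed that the ratio $\Len/D$ of gradient descent can be of order $\sqrt n$ already for convex quadratic functions.

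In this paper the question is answered up to an additive absolute constant. If $x^u\in\Omega$, and in particular if there are no constraints, then $\Len\le78D$ (Theorem \ref{thm:free}). For general $\Omega$, put
\begin{equation}\label{eq:phi}
\rho=\frac{w_1+\cdots+w_m}{\min_j w_j}\ge m,
\qquad
\Phi(m,\rho)=\sqrt{m\tanh\left(\frac{\ln\rho}{2m}\right)}.
\end{equation}
For all $m$ and $\rho$, the worst value of $\Len/D$ lies between $\Phi(m,\rho)-5$ and $\Phi(m,\rho)+106$ (Theorems \ref{thm:upper} and \ref{thm:sharp}). These estimates also determine the worst number of iterations (Corollary \ref{cor:iterations} and Theorem \ref{thm:iterations}).

The reason is geometric. Low sublevel sets of a Weber function are concentrated around one line, and this leaves the iterates little room to wander. Without constraints, these sets are reached after a short path. With constraints, the iterates may first go around many corners of $\Omega$, but only if their steps are shortened by nearby vertices, and each vertex can be used essentially once.

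Section \ref{sec:algorithm} recalls the algorithm. Section \ref{sec:lemmas} contains the auxiliary lemmas, from which the upper bounds are deduced in Section \ref{sec:upper}. Matching examples are built in Section \ref{sec:examples}, and Section \ref{sec:conclusions} summarizes the results.

Regarding notation, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $P_\Omega$ is the orthogonal projection onto $\Omega$, and $\partial f$ is the subdifferential of $f$. All constants hidden in $O(\cdot)$ are absolute.

\section{The constrained Weiszfeld algorithm}
\label{sec:algorithm}

Here we collect the definitions of \cite{vardizhang,torres} in the form in which they will be used. For $x\in\R^n$ let
\begin{equation*}
A(x)=\sum_{j:\,a^j\ne x}\frac{w_j}{2\|x-a^j\|},
\qquad
\wR(x)=\sum_{j:\,a^j\ne x}\frac{w_j(a^j-x)}{\|x-a^j\|}.
\end{equation*}
Put $\beta(x)=\min\{1,w_k/\|\wR(a^k)\|\}$ if $x=a^k$ and $\wR(a^k)\ne0$, and $\beta(x)=0$ in all other cases. The iteration function of Vardi and Zhang is
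\begin{equation*}
T(x)=x-\frac{p(x)}{2A(x)},
\qquad\text{where}\qquad
p(x)=-(1-\beta(x))\wR(x).
\end{equation*}
Away from the vertices $p=\nabla f$, and $T$ is the classical Weiszfeld map.

\begin{remark}\label{rem:subgradients}
We use two standard facts \cite[Theorems 23.8 and 27.4]{rockafellar}.
\begin{enumerate}
\item[(a)] The set $\partial f(x)$ consists of the sums $\sum_j w_ju_j$ with $\|u_j\|\le1$ and $x-a^j=\|x-a^j\|u_j$ for all $j$. In particular, $p(x)\in\partial f(x)$ for every $x$.
\item[(b)] There is $p^*\in\partial f(x^*)$ such that $\langle p^*,x-x^*\rangle\ge0$ for all $x\in\Omega$. We fix one such vector, and take $p^*=0$ if $x^u\in\Omega$.
\end{enumerate}
\end{remark}

For $a^k\in\Omega$, let $\lambda(a^k)$ be the least $\lambda\in[0,1]$ such that $(1-\lambda)T(a^k)+\lambda a^k\in\Omega$. The iteration function $Q:\Omega\to\Omega$ of Torres is
\begin{equation*}
Q(x)=\begin{cases}
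P_\Omega(T(x)),&\text{if $x$ is not a vertex},\\
(1-\lambda(a^k))T(a^k)+\lambda(a^k)a^k,&\text{if $x=a^k$}.
\end{cases}
\end{equation*}
When $\Omega=\R^n$ we have $Q=T$.

\begin{algorithm}\label{alg}
Given $x^{(0)}\in\Omega$ and $\varepsilon>0$, compute $x^{(l)}=Q(x^{(l-1)})$ for $l=1,2,\ldots$, and stop at the first index $l=S$ for which $\|x^{(l)}-x^{(l-1)}\|<\varepsilon$.
\end{algorithm}

The length $\Len$ always refers to the whole sequence $x^{(l)}=Q(x^{(l-1)})$, continued beyond $S$. An \emph{instance} is a choice of the dimension, the vertices, the weights, $\Omega$ and $x^{(0)}$. We call it \emph{admissible} if $f(x^{(0)})\le f(a^j)$ for every $a^j\in\Omega$, as required in \cite{torres}. Our upper bounds hold for all instances, while the examples of Section \ref{sec:examples} are admissible.

We do not assume that the sequence converges to $x^*$. For example, if $\Omega$ is a line through $a^k$ that misses $T(a^k)$, then $Q(a^k)=a^k$ whether or not $a^k$ is optimal.

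\section{Definitions and auxiliary lemmas}
\label{sec:lemmas}

We begin by showing that both branches of $Q$ are projected subgradient steps. Away from the vertices and without the term $\sigma^2$, inequality (\ref{eq:step}) below is due to Beck and Sabach \cite{becksabach} for $\Omega=\R^n$ and to Nguyen \cite[Lemma 3.5]{nguyen} in general. The additional term will be needed to obtain the exact leading constant.

\begin{lemma}\label{lem:step}
Let $x\in\Omega$, $y=Q(x)$ and $s=\|y-x\|>0$. Put $t=1/(2A(x))$ if $x$ is not a vertex, and $t=(1-\lambda(x))/(2A(x))$ if it is. Let $\chi=f(y)-f(x)-\langle p(x),y-x\rangle$. Then:
\begin{enumerate}
\item[(a)] $t>0$, $y=P_\Omega(x-tp(x))$ and $0\le2t\chi\le s^2$.
\item[(b)] The number $\sigma=\sqrt{s^2-2t\chi}\in[0,s]$ satisfies, for all $z\in\Omega$,
\begin{equation}\label{eq:step}
\sigma^2+2t\,[f(y)-f(z)]\le\|x-z\|^2-\|y-z\|^2.
\end{equation}
\end{enumerate}
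\end{lemma}

\begin{proof}
The first two claims of (a) follow from the definition of $Q$; at a vertex, $y=x-tp(x)$ is already feasible. Also $\chi\ge0$, because $p(x)\in\partial f(x)$. For $a^j\ne x$ we have
\begin{equation*}
\|y-a^j\|\le\frac{\|y-a^j\|^2+\|x-a^j\|^2}{2\|x-a^j\|}
=\|x-a^j\|+\frac{\langle x-a^j,y-x\rangle}{\|x-a^j\|}+\frac{s^2}{2\|x-a^j\|}.
\end{equation*}
If $x=a^k$, then $y\ne x$ forces $\wR(x)\ne0$ and $\beta(x)=w_k/\|\wR(x)\|<1$. In this case $y-x$ is a positive multiple of $\wR(x)$, so $w_k\|y-a^k\|=\langle\beta(x)\wR(x),y-x\rangle$. In both cases, adding the contributions of all vertices gives $\chi\le A(x)s^2\le s^2/(2t)$. This proves (a).

By convexity, $f(y)-f(z)\le\chi+\langle p(x),y-z\rangle$. By the characterization of the projection,
\begin{equation*}
2t\langle p(x),y-z\rangle\le2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-s^2.
\end{equation*}
These two inequalities give (b). \qed
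\end{proof}

For the rest of this section we fix an instance, and write
\begin{equation*}
s_l=\|x^{(l)}-x^{(l-1)}\|,\qquad
F_l=f(x^{(l)})-f(x^*),\qquad
\Delta_l=\|x^{(l-1)}-x^*\|^2-\|x^{(l)}-x^*\|^2.
\end{equation*}
Step $l\ge1$ is called \emph{proper} if $s_l>0$. The proper steps form an initial segment of the positive integers. For such a step, $t_l$, $\chi_l$ and $\sigma_l$ are the numbers given by Lemma \ref{lem:step} for $x=x^{(l-1)}$.

\begin{corollary}\label{cor:step}
\begin{enumerate}
\item[(a)] If $l$ is proper, then $s_l^2\le2t_l(F_{l-1}-F_l)$ and $\sigma_l^2\le t_l(F_{l-1}-F_l)$.
\item[(b)] If $l$ is proper, then $\sigma_l^2+2t_lF_l\le\Delta_l$.
\item[(c)] If $z\in\Omega$, $f(z)\le f(x^{(l)})$ and $i\le l$, then $\|x^{(l)}-z\|\le\|x^{(i)}-z\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $z=x^{(l-1)}$ in (\ref{eq:step}) gives $\sigma_l^2+s_l^2\le2t_l(F_{l-1}-F_l)$. This proves (a), and shows that $F_l$ is nonincreasing. Taking $z=x^*$ gives (b). For (c), apply (\ref{eq:step}) to the proper steps among $i+1,\ldots,l$. \qed
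\end{proof}

In particular, all iterates lie in the closed ball $B$ with center $x^*$ and radius $D$. Moreover, $\Delta_l\ge0$ and $\sum_l\Delta_l\le D^2$. If $D=0$ the sequence is constant, so we assume that $D>0$. Define
\begin{equation*}
r_j=\|x^*-a^j\|,\qquad \Lambda=\sum_{j=1}^m\frac{w_j}{r_j+D}.
\end{equation*}
The number $\Lambda$ measures the curvature of $f$ at the scale of $B$, as the next two lemmas show.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(a)] If $x,x'\in B$, $g\in\partial f(x)$ and $g'\in\partial f(x')$, then $\|g-g'\|\le4\Lambda D$.
\item[(b)] If $l$ is proper, then $s_l\le\sigma_l+8\Lambda Dt_l$.
\item[(c)] If $l$ is proper and $\tau_l=\min\{2D,\min_j\|x^{(l-1)}-a^j\|\}$, then $\tau_l\le4\Lambda Dt_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=\sum_jw_ju_j$ and $g'=\sum_jw_ju_j'$ as in Remark \ref{rem:subgradients}. If $r_j\le D$, we use $\|u_j-u_j'\|\le2$. If $r_j>D$, then $u_j$ and $u_j'$ are unit vectors that form an angle of at most $\arcsin(D/r_j)$ with $x^*-a^j$, so $\|u_j-u_j'\|\le2D/r_j$. In both cases $\|u_j-u_j'\|\le4D/(r_j+D)$, and (a) follows.

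By convexity and (a),
\begin{equation*}
\chi_l\le\langle p(x^{(l)})-p(x^{(l-1)}),x^{(l)}-x^{(l-1)}\rangle\le4\Lambda Ds_l.
\end{equation*}
Hence $s_l(s_l-\sigma_l)\le s_l^2-\sigma_l^2=2t_l\chi_l\le8\Lambda Dt_ls_l$, which is (b).

For (c), let $d_j=\|x^{(l-1)}-a^j\|$ and $d=\min_jd_j$. We may assume that $d>0$. Since $r_j+D\le d_j+2D\le d_j(1+2D/d)$, we have $1/t_l=\sum_jw_j/d_j\le\Lambda(1+2D/d)$. Therefore
\begin{equation*}
4\Lambda Dt_l\ge\frac{4Dd}{d+2D}\ge\min\{2D,d\}.
\end{equation*}
\qed
\end{proof}

The Hessian of a Weber function can have only one small eigenvalue, a fact exploited by Cohen et al.\ \cite{cohen}. The following version of this idea holds on the whole ball $B$ and requires no smoothness.

\begin{lemma}\label{lem:line}
There is a line $\Gamma$ through $x^*$ such that
\begin{equation*}
f(x)-f(x^*)\ge\frac{\Lambda}{4}\dist(x,\Gamma)^2,\qquad x\in\Omega\cap B.
\end{equation*}
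\end{lemma}

\begin{proof}
Write $p^*=\sum_jw_ju_j$ with $\|u_j\|\le1$ and $x^*-a^j=r_ju_j$. For $x\in\Omega\cap B$ put
\begin{equation*}
h=x-x^*,\qquad d_j=\|x-a^j\|,\qquad c_j=\langle u_j,x-a^j\rangle=r_j+\langle u_j,h\rangle.
\end{equation*}
Then $|c_j|\le d_j\le r_j+D$ and $d_j^2-c_j^2=\|h\|^2-\langle u_j,h\rangle^2$, also when $r_j=0$. Thus
\begin{equation*}
d_j-r_j-\langle u_j,h\rangle=d_j-c_j\ge\frac{\|h\|^2-\langle u_j,h\rangle^2}{2(r_j+D)}.
\end{equation*}
Multiplying by $w_j$, adding, and using $\langle p^*,h\rangle\ge0$, we obtain
\begin{equation*}
f(x)-f(x^*)\ge\frac{\Lambda}{2}\left(\|h\|^2-\langle Mh,h\rangle\right),
\qquad
M=\frac1\Lambda\sum_{j=1}^m\frac{w_j}{r_j+D}\,u_ju_j^{\top}.
\end{equation*}
The matrix $M$ is positive semidefinite and its trace is at most $1$. So its largest eigenvalue is at most $1$ and all the others are at most $1/2$. It suffices to take $\Gamma$ parallel to an eigenvector of the largest eigenvalue. \qed
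\end{proof}

We now split the sequence in two parts. For $k\ge0$ let $\phi_k=2^{-k}\Lambda D^2/4$, and define the set of \emph{early steps}
\begin{equation*}
\Early=\{l\ge1:\ s_l>0,\ F_l>\phi_0\}.
\end{equation*}
This is again an initial segment, possibly empty. By Corollary \ref{cor:step}(b),
\begin{equation}\label{eq:time}
\sum_{l\in\Early}t_l\le\frac{D^2}{2\phi_0}=\frac2\Lambda.
\end{equation}

The remaining steps are handled by the next lemma. The second half of its proof adapts, to a sequence that is only approximately one-dimensional, the idea of Manselli and Pucci \cite{mansellipucci} of following the width of the part of the path not yet traveled.

\begin{lemma}\label{lem:late}
We have $\sum_{l\notin\Early}s_l\le70D$.
\end{lemma}

\begin{proof}
At most one step satisfies $F_{l-1}>\phi_0\ge F_l$, and its length is at most $2D$. Every other proper step outside $\Early$ has $0<F_{l-1}\le\phi_0$, so it belongs to one of the sets
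\begin{equation*}
G_k=\{l\ge1:\ s_l>0,\ \phi_{k+1}<F_{l-1}\le\phi_k\},\qquad k\ge0.
\end{equation*}
Let $y^k$ be the first iterate $x^{(i)}$ with $F_i\le\phi_k$, and let $y^k=x^*$ if there is none. Then $f(y^k)$ is nonincreasing, and $f(y^k)-f(x^*)\le\phi_k$.

First we compare the path with the polygonal line through the points $y^k$. If $G_k\ne\emptyset$, its steps are consecutive and the first of them starts at $y^k$. At most one of them has $F_l\le\phi_{k+1}$. That step ends at $y^{k+1}$, so its length is at most $\|y^k-y^{k+1}\|$ by Corollary \ref{cor:step}(c). Let $G_k'$ consist of the other steps of $G_k$. They satisfy
\begin{equation*}
f(x^{(l)})-f(y^{k+2})\ge\phi_{k+1}-\phi_{k+2}=\phi_k/4.
\end{equation*}
Adding (\ref{eq:step}) over $G_k'$ with $z=y^{k+2}$, we get $\sum_{l\in G_k'}2t_l\le4\|y^k-y^{k+2}\|^2/\phi_k$. Besides, $\sum_{l\in G_k'}(F_{l-1}-F_l)\le\phi_k/2$. Corollary \ref{cor:step}(a) and the Cauchy--Schwarz inequality give
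\begin{equation*}
\sum_{l\in G_k'}s_l\le\sum_{l\in G_k'}\sqrt{2t_l(F_{l-1}-F_l)}\le\sqrt2\,\|y^k-y^{k+2}\|.
\end{equation*}
Consequently,
\begin{equation}\label{eq:polygon}
\sum_{k\ge0}\sum_{l\in G_k}s_l\le(1+2\sqrt2)\sum_{k\ge0}\|y^k-y^{k+1}\|.
\end{equation}

Next we bound the last sum. Let $\xi_k\in[-D,D]$ be the coordinate of $y^k-x^*$ along $\Gamma$, and let $\delta_k=2^{-k/2}D$. By Lemma \ref{lem:line}, $\dist(y^j,\Gamma)\le\delta_k$ for all $j\ge k$. For $j>k$ we have $\|y^{k+1}-y^j\|\le\|y^k-y^j\|$. Indeed, this is Corollary \ref{cor:step}(c) if $y^{k+1}$ is an iterate, and otherwise $y^{k+1}=y^j=x^*$. Hence
\begin{equation}\label{eq:axis}
|\xi_{k+1}-\xi_j|\le|\xi_k-\xi_j|+2\delta_k,\qquad j>k.
\end{equation}
Let $\omega_k$ be the diameter of $\{\xi_j:j\ge k\}$, so that $0\le\omega_{k+1}\le\omega_k\le2D$. We claim that
\begin{equation}\label{eq:width}
|\xi_k-\xi_{k+1}|\le2(\omega_k-\omega_{k+1})+2\delta_k.
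\end{equation}
By symmetry, it is enough to consider the case $\xi_k-\xi_{k+1}>2\delta_k$. For $j>k$, inequality (\ref{eq:axis}) then excludes $\xi_j\ge\xi_k$, and so it implies $\xi_j-\xi_{k+1}\le\xi_k-\xi_j+2\delta_k$. Therefore
\begin{equation*}
\omega_k-\omega_{k+1}=\xi_k-\sup_{j>k}\xi_j\ge\tfrac12(\xi_k-\xi_{k+1})-\delta_k,
\end{equation*}
which is (\ref{eq:width}). Since $\|y^k-y^{k+1}\|\le|\xi_k-\xi_{k+1}|+2\delta_k$, we conclude that
\begin{equation*}
\sum_{k\ge0}\|y^k-y^{k+1}\|\le4D+4\sum_{k\ge0}\delta_k=(12+4\sqrt2)D.
\end{equation*}
The right-hand side of (\ref{eq:polygon}) is thus at most $28(1+\sqrt2)D<68D$. \qed
\end{proof}

Before dealing with the early steps, we list some properties of the function in (\ref{eq:phi}). They hold because $\tanh$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, where $x-x^3/3\le\tanh x\le\min\{1,x\}$.

\begin{remark}\label{rem:phi}
For real $N>0$ and $\rho\ge1$, the function $\Phi(N,\rho)$ is nondecreasing in each variable, and:
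\begin{enumerate}
\item[(a)] $\frac12\ln\rho-\frac{(\ln\rho)^3}{24N^2}\le\Phi(N,\rho)^2\le\min\{N,\frac12\ln\rho\}$.
\item[(b)] $\Phi(N,C\rho)^2\le\Phi(N,\rho)^2+\frac12\ln C$ for every $C\ge1$.
\end{enumerate}
\end{remark}

\begin{lemma}\label{lem:early}
Let $N$ be a positive integer. If $I\subset\Early$ has at most $N$ elements, then
\begin{equation*}
\sum_{l\in I}s_l\le(\Phi(N,\rho)+20)D.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\Early\ne\emptyset$, so that $1\in\Early$. Let us check that
\begin{equation}\label{eq:ratio}
F_1\le16\rho\,\phi_0.
\end{equation}
If $r_k\le3D$ for some $k$, then $\Lambda\ge w_k/(4D)$ and $\phi_0\ge w_kD/16$, while $F_1\le D\sum_jw_j$. Otherwise $\tau_1=2D$, so $2t_1\ge1/\Lambda$ by Lemma \ref{lem:scale}(c), and Corollary \ref{cor:step}(b) gives $F_1\le\Lambda D^2=4\phi_0$. Thus (\ref{eq:ratio}) holds in both cases.

For $l\in\Early$, parts (a) and (b) of Corollary \ref{cor:step} imply
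\begin{equation*}
\sigma_l^2(F_{l-1}+F_l)=\sigma_l^2(F_{l-1}-F_l)+2F_l\sigma_l^2
\le(\sigma_l^2+2t_lF_l)(F_{l-1}-F_l)\le\Delta_l(F_{l-1}-F_l).
\end{equation*}
With $\theta_l=\ln(F_{l-1}/F_l)$, this reads $\sigma_l^2\le\Delta_l\tanh(\theta_l/2)$. Let $I'=I\setminus\{1\}$. By (\ref{eq:ratio}) and the definition of $\Early$, we have $\sum_{l\in I'}\theta_l\le\ln(16\rho)$. The Cauchy--Schwarz inequality, the concavity of $\tanh$ and Remark \ref{rem:phi}(b) yield
\begin{equation*}
\sum_{l\in I'}\sigma_l\le D\Big(\sum_{l\in I'}\tanh\frac{\theta_l}{2}\Big)^{1/2}
\le\Phi(N,16\rho)D\le(\Phi(N,\rho)+2)D.
\end{equation*}
Finally, $\sum_{l\in I'}(s_l-\sigma_l)\le16D$ by Lemma \ref{lem:scale}(b) and (\ref{eq:time}), and $s_1\le2D$. \qed
\end{proof}

There may be many early steps. The last lemma shows that only $m$ of them matter, because a return to the vicinity of a vertex must be a short step.

\begin{lemma}\label{lem:exceptional}
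There is a set $J\subset\Early$ with at most $m$ elements such that $\sum_{l\notin J}s_l\le86D$.
\end{lemma}

\begin{proof}
If $\Early=\emptyset$, this follows from Lemma \ref{lem:late}. Otherwise, label each $l\in\Early$ with a vertex nearest to $x^{(l-1)}$. Call $l\in\Early$ a \emph{return} if some smaller index has the same label, and let $\pi(l)$ be the largest such index. The map $\pi$ is injective.

Let $l$ be a return and $i=\pi(l)$. Since $i-1\le l-2$, Corollary \ref{cor:step}(c) with $z=x^{(l-1)}$ gives
\begin{equation*}
s_{l-1}=\|x^{(l-2)}-x^{(l-1)}\|\le\|x^{(i-1)}-x^{(l-1)}\|\le\tau_i+\tau_l.
\end{equation*}
The last inequality holds because $x^{(i-1)}$ and $x^{(l-1)}$ lie in $B$ and have a common nearest vertex. By Lemma \ref{lem:scale}(c) and (\ref{eq:time}),
\begin{equation*}
\sum_{l\text{ is a return}}s_{l-1}\le2\sum_{l\in\Early}\tau_l\le16D.
\end{equation*}

Let $J$ be the set of $l\in\Early$ such that $l+1$ is not a return. At most $m$ elements of $\Early$ are not returns, and $1$ is one of them. At most one $l\in\Early$ has $l+1\notin\Early$. So $J$ has at most $m$ elements. The steps of $\Early\setminus J$ have total length at most $16D$, and Lemma \ref{lem:late} completes the proof. \qed
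\end{proof}

\section{Bounds on the length and on the number of iterations}
\label{sec:upper}

The first theorem covers the classical Weiszfeld algorithm and its modification by Vardi and Zhang.

\begin{theorem}\label{thm:free}
If $x^u\in\Omega$, or if $\Omega$ is an affine subspace, then $\Len\le78D$ for every $x^{(0)}\in\Omega$.
\end{theorem}

\begin{proof}
In both cases $\langle p^*,\cdot\rangle$ is constant on $\Omega$, so $x=P_\Omega(x-tp^*)$ for all $x\in\Omega$ and $t>0$. Since $P_\Omega$ is nonexpansive, Lemmas \ref{lem:step}(a) and \ref{lem:scale}(a) show that every proper step satisfies
\begin{equation*}
s_l\le t_l\|p(x^{(l-1)})-p^*\|\le4\Lambda Dt_l.
\end{equation*}
By (\ref{eq:time}), the early steps have total length at most $8D$. The others contribute at most $70D$ by Lemma \ref{lem:late}. \qed
\end{proof}

\begin{remark}\label{rem:three}
The constant $78$ cannot be replaced by a number smaller than $3$. Take $\Omega=\R^2$, a vertex of weight $1$ at the origin, and two vertices of total weight $\omega<1$ that recede to infinity in the direction of a unit vector $v$. Then $x^u=0$. If $x^{(0)}=-v$, then $x^{(1)}$ tends to $\omega v$. The sequence converges to $x^u$ by \cite{vardizhang}, so $\Len\ge\|x^{(1)}+v\|+\|x^{(1)}\|$, and this bound tends to $1+2\omega$.
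\end{remark}

\begin{theorem}\label{thm:upper}
For every closed and convex set $\Omega$ and every $x^{(0)}\in\Omega$,
\begin{equation*}
\Len\le(\Phi(m,\rho)+106)D.
\end{equation*}
\end{theorem}

\begin{proof}
Take the set $J$ of Lemma \ref{lem:exceptional}, and apply Lemma \ref{lem:early} with $I=J$ and $N=m$. \qed
\end{proof}

\begin{corollary}\label{cor:iterations}
If $D\le\kappa\varepsilon$, the number of iterations of Algorithm \ref{alg} satisfies
\begin{equation*}
S\le\min\{m,\kappa^2\}+180\kappa+1.
\end{equation*}
Under the hypothesis of Theorem \ref{thm:free}, $S\le78\kappa+1$.
\end{corollary}

\begin{proof}
Since $\Len$ is finite, so is $S$. Each of the first $N=S-1$ steps has length at least $\varepsilon$, and we may assume that $N\ge1$. Lemma \ref{lem:exceptional} gives $N\le m+86\kappa$. Lemmas \ref{lem:late} and \ref{lem:early}, together with $\Phi(N,\rho)\le\sqrt N$, give
\begin{equation*}
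N\le\kappa(\sqrt N+90)\le\frac{\kappa^2+N}{2}+90\kappa,
\end{equation*}
that is, $N\le\kappa^2+180\kappa$. The last claim follows from $N\varepsilon\le\Len\le78D$. \qed
\end{proof}

\section{Worst-case examples}
\label{sec:examples}

We now show that the leading terms of Theorem \ref{thm:upper} and Corollary \ref{cor:iterations} are exact. The feasible set will be a simplex. A group of remote vertices pulls the iterates in a fixed direction. Next to each corner of the simplex but the last we place a light infeasible vertex, whose distance to the corner is chosen so that the following iterate is exactly the next corner.

The use of geometrically decreasing slopes to make a descent method move in one direction at a time appears in the quadratic example of \cite{gupta}. Here the directions are not orthogonal: their Gram matrix is the matrix $(q^{|i-k|})$ of Kac, Murdock and Szeg\H{o} \cite{kms}.

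\begin{lemma}\label{lem:example}
Let $N$ and $m$ be integers with $1\le N\le m-2$. Let $\rho_0\ge e$ and $\rho\ge\max\{m,50N^3\rho_0\}$. There is an admissible instance in $\R^{N+1}$, with $m$ vertices and weight ratio $\rho$, such that
\begin{equation*}
s_1=\cdots=s_N=1,\qquad x^{(N)}=x^*,\qquad 1\le D\le\frac{N}{\Phi(N,\rho_0)}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\ldots,\mathbf e_{N+1}$ be the canonical basis, and put
\begin{equation*}
q=\rho_0^{-1/N},\qquad\delta=\frac1{6N},\qquad b=\frac{q}{1+3\delta}.
\end{equation*}

\emph{The feasible set.} Define $v_1=\mathbf e_1$ and $v_i=qv_{i-1}+\sqrt{1-q^2}\,\mathbf e_i$ for $2\le i\le N$. Then $\langle v_i,v_k\rangle=q^{|i-k|}$. Let $z^0=0$ and $z^l=v_1+\cdots+v_l$. Let $\Omega$ be the convex hull of $z^0,\ldots,z^N$, and take $x^{(0)}=0$. We have $1\le\|z^k-z^l\|\le N$ for $k\ne l$, and
\begin{equation}\label{eq:diameter}
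\|z^N\|^2=\sum_{i,k=1}^Nq^{|i-k|}\le N\,\frac{1+q}{1-q}=\frac{N^2}{\Phi(N,\rho_0)^2}.
\end{equation}

\emph{The direction of attraction.} The vector
\begin{equation*}
c=\mathbf e_1-\frac{q-b}{\sqrt{1-q^2}}\sum_{i=2}^Nb^{i-2}\mathbf e_i
\end{equation*}
satisfies $\langle c,v_i\rangle=b^{i-1}$ for all $i$, by induction. Since $1/q\ge e^{1/N}\ge1+1/N$, we have $q-b=3\delta b\le q/N\le1-q$. Hence
\begin{equation*}
\|c\|^2\le1+\frac{(q-b)^2}{(1-q^2)(1-b^2)}\le2.
\end{equation*}
Put $K=(\rho-N)/\|c\|$. From $\rho-N\ge49N^3\rho_0$ and $b^N\ge e^{-1/2}/\rho_0$ we obtain
\begin{equation}\label{eq:large}
Kb^N\ge\frac{49N^3}{\sqrt{2e}}\ge18N^3=\frac{3N^2}{\delta}.
\end{equation}

\emph{The vertices.} For $1\le l\le N$ let
\begin{equation*}
a^l=z^{l-1}+\frac{1+2\delta}{Kb^{l-1}}\,\mathbf e_{N+1},\qquad w_l=1.
\end{equation*}
The other $m-N$ vertices are distinct positive multiples of $c$, each of weight $(\rho-N)/(m-N)\ge1$. We take them outside $\Omega$ and so far away that, at each of $z^0,\ldots,z^N$, their total contribution to $2A$ is at most $1$ and their total contribution to $\wR$ is within distance $1$ of $Kc$.

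The weight ratio is $\rho$. The vertices are not collinear, since at least two of them lie on the line spanned by $c$ and $a^1$ does not. No vertex is feasible, so the instance is admissible. Moreover,
\begin{align}
\wR(z^l)&=Kc+E_l,&&\|E_l\|\le N+1\le2N,&&0\le l\le N,\label{eq:force}\\
2A(z^{l-1})&=\frac{Kb^{l-1}}{1+2\delta}+\alpha_l,&&0\le\alpha_l\le N,&&1\le l\le N.\label{eq:brake}
\end{align}

\emph{The iterates.} Fix $1\le l\le N$, and let $\gamma=Kb^{l-1}/(2A(z^{l-1}))$. By (\ref{eq:brake}) and (\ref{eq:large}),
\begin{equation*}
\frac1{1+2\delta}\le\frac1\gamma\le\frac1{1+2\delta}+\frac\delta3\le\frac1{1+\delta},
\end{equation*}
so $1+\delta\le\gamma\le1+2\delta\le4/3$. By (\ref{eq:force}) we can write $T(z^{l-1})-z^l=g+g'$, where
\begin{equation*}
g=\gamma b^{1-l}c-v_l,\qquad g'=\frac{\gamma E_{l-1}}{Kb^{l-1}}.
\end{equation*}
Using (\ref{eq:large}) again, $\|g'\|\le3N/(Kb^{N-1})\le\delta b/N$. The number
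\begin{equation*}
\langle g,v_i\rangle=\gamma b^{i-l}-q^{|i-l|}
\end{equation*}
is at least $\delta$ for $i\le l$. It is at most $-\delta b$ for $i=l+1$, because $q=(1+3\delta)b$. It is negative for $i>l+1$, because $\gamma b<q$ and $b<q$. Adding over the indices between $l$ and $k$, we find that $\langle g,z^k-z^l\rangle\le-\delta b$ for every $k\ne l$. Since $\|z^k-z^l\|\le N$, it follows that
\begin{equation*}
\langle T(z^{l-1})-z^l,z^k-z^l\rangle\le0,\qquad0\le k\le N.
\end{equation*}
This says that $P_\Omega(T(z^{l-1}))=z^l$. Hence $x^{(l)}=z^l$ and $s_l=1$ for $1\le l\le N$.

\emph{The solution.} For $k<N$, by (\ref{eq:force}) and (\ref{eq:large}),
\begin{equation*}
\langle\nabla f(z^N),z^k-z^N\rangle=\langle Kc+E_N,z^N-z^k\rangle\ge Kb^{N-1}-2N^2>0.
\end{equation*}
Therefore $x^*=z^N$, and the bound on $D$ is (\ref{eq:diameter}). \qed
\end{proof}

Let $\Len^*(m,\rho)$ be the supremum of $\Len/D$ over all instances with $m$ vertices, weight ratio $\rho$ and $D>0$.

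\begin{theorem}\label{thm:sharp}
For all $m\ge3$ and $\rho\ge m$,
\begin{equation*}
\sqrt{m\tanh\left(\frac{\ln\rho}{2m}\right)}-5
\le\Len^*(m,\rho)\le
\sqrt{m\tanh\left(\frac{\ln\rho}{2m}\right)}+106.
\end{equation*}
The same holds if only admissible instances are considered. In particular, the worst ratio $\Len/D$ is $\sqrt m+O(1)$ for arbitrary weights, and $\sqrt{(\ln m)/2}+O(1)$ for equal weights.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound we may assume that $\Phi(m,\rho)>5$. Put $u=\ln\rho$ and $\nu=\min\{m,u\}$. By Remark \ref{rem:phi}(a), $m>25$ and $u>50$, so $\nu>25$. Choose
\begin{equation*}
N=\min\{m-2,\lfloor u^2\rfloor\}\le\nu^2,\qquad\rho_0=\frac{\rho}{50N^3}.
\end{equation*}
Then $\ln\rho_0\ge u-\ln50-6\ln u>1$. Lemma \ref{lem:example} provides an admissible instance with $\Len/D\ge\Phi(N,\rho_0)$.

We have $\Phi(m,\rho)^2\le\Phi(N,\rho)^2+2$. If $N=m-2$, this follows from $\tanh(u/(2m))\le\tanh(u/(2N))\le1$. If $N=\lfloor u^2\rfloor$, it follows from Remark \ref{rem:phi}(a). Using Remark \ref{rem:phi}(b), we deduce that
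\begin{equation*}
\Phi(m,\rho)^2-\Phi(N,\rho_0)^2\le2+\tfrac12\ln(50N^3)\le4+3\ln\nu.
\end{equation*}
On the other hand, $\Phi(m,\rho)^2\ge\Phi(\nu,\rho)^2\ge\nu\tanh(1/2)\ge4\nu/9$. Thus
\begin{equation*}
\Phi(m,\rho)-\Phi(N,\rho_0)\le\frac{3(4+3\ln\nu)}{2\sqrt\nu}<5,
\end{equation*}
since the fraction is decreasing for $\nu\ge25$ and is smaller than $4.1$ at $\nu=25$.

Finally, $\Phi(m,\rho)$ increases to $\sqrt m$ as $\rho\to\infty$. The weights are equal exactly when $\rho=m$, and $\Phi(m,m)^2=\frac12\ln m+O(1)$ by Remark \ref{rem:phi}(a). \qed
\end{proof}

\begin{theorem}\label{thm:iterations}
Let $\kappa>1$.
\begin{enumerate}
\item[(a)] For every $m\ge3$ there are an admissible instance with $m$ vertices and a tolerance $\varepsilon$ such that $D\le\kappa\varepsilon$ and $S\ge\min\{m-1,\kappa^2\}$.
\item[(b)] There are an admissible instance with $\Omega=\R^2$ and $m=4$, and a tolerance $\varepsilon$, such that $D\le\kappa\varepsilon$ and $S\ge\kappa/9$.
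\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\varepsilon=1$ and $N=\min\{m-2,\lceil\kappa^2\rceil-1\}$. As $\rho_0\to\infty$, the number $N/\Phi(N,\rho_0)$ tends to $\sqrt N<\kappa$. So, for large $\rho_0$ and $\rho$, the instance of Lemma \ref{lem:example} has $D\le\kappa$ and $S=N+1$.

For (b), put $w=\max\{3,\kappa/3\}$. Take the vertices $(\pm2,0)$ with weight $w$ and $(0,\pm1)$ with weight $1$. Let $x^{(0)}=(1,0)$ and $\varepsilon=1/\kappa$. By symmetry $x^u=0$, so $D=1$. The instance is admissible, because $f(x^{(0)})=4w+2\sqrt2$, while $f$ takes the values $4w+2\sqrt5$ and $2\sqrt5\,w+2$ at the vertices.

If $\kappa\le9$ the claim follows from $S\ge1$, so let $w=\kappa/3$. At a point $x=(\xi,0)$ with $1/2\le\xi\le1$,
\begin{equation*}
\wR(x)=\left(-\frac{2\xi}{\sqrt{1+\xi^2}},\,0\right),\qquad
2A(x)=\frac{4w}{4-\xi^2}+\frac{2}{\sqrt{1+\xi^2}}.
\end{equation*}
Hence $2/3\le\|\wR(x)\|\le3/2$ and $w\le2A(x)\le2w$. The step from $x$ goes to the left along the axis, and its length is between $1/\kappa$ and $9/(2\kappa)$. At least $\kappa/9$ such steps are needed to reach $\xi<1/2$, and none of them stops the algorithm. \qed
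\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The path of the unconstrained Weiszfeld algorithm is never longer than a fixed multiple of the distance from its starting point to the solution. This distinguishes it from gradient descent on general convex functions, for which no such constant exists even in the quadratic case.

A convex constraint destroys this property, and the loss has been determined up to an additive constant, simultaneously in the number of vertices and in the weight ratio. The loss is carried by at most $m$ steps, since all the others have total length at most $86D$. For the stopping rule of \cite{torres} and an unrestricted number of vertices, the constraint raises the worst number of iterations from order $D/\varepsilon$ to $(D/\varepsilon)^2+O(D/\varepsilon)$. These are bounds on the time at which the algorithm stops, and they do not assert that the last iterate is close to $x^*$.

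We have not tried to optimize the absolute constants. In particular, the best constant in Theorem \ref{thm:free} lies between $3$ and $78$, and we do not know its value.

\end{document}
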